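# When Does PromptSplit Guidance Reach Its Reference? Traps in Every Dimension Above One and a Noise-Matched Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

PromptSplit compares prompt-guided generative models through the difference of their joint prompt–output kernel covariances. It also steers a diffusion model toward a reference by descending the Frobenius norm of that difference. We ask whether this steering can settle on a wrong distribution. For the Gaussian kernel, one prompt and compactly supported references, we prove that the objective has spurious local minima, with respect to small displacements of the outputs, **if and only if the output dimension $d$ is at least two**. For $d=4^k-1\ge15$, such a minimum can miss any fraction below $1-2/(d-1)$ of the reference. Two interacting prompts can create one even for $d=1$. If the base model is close to such a minimum, last-step guidance after an unguided warm-up stays there with high probability, at every gain. We then study a rule that applies a clipped PromptSplit gradient separately at each noise level. With gain $\gamma$, its long-run error against a slightly noised reference is $\mathcal O(\gamma^{-1/2})$, with no assumption that the base model is close to the reference. We prove this for Lipschitz continuous-time samplers in two settings: periodized Gaussian kernels on a torus with finitely many prompts, and Matérn kernels on $\mathbb R^d$ with bounded denoisers and regular dependence on the prompt.

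## 1 Introduction

Kernel statistics are used both to compare generative models and to correct them. PromptSplit [1] represents a model by the covariance of tensor-product features of prompts and outputs, and reads disagreement from the difference $\widehat\Lambda$ of two such covariances. Its authors also propose to remove the disagreement at sampling time. Each new sample descends $\|\widehat\Lambda\|_F^2$, computed from earlier samples and a reference set.

This raises a basic question: *does guiding each sample against the accumulated disagreement make the disagreement vanish?* The objective is convex in the generated distribution, but guidance moves samples only by local descent. Samples may therefore collect in shallow wells while other parts of the reference remain uncovered. It is not obvious that this can persist, because an overfilled well repels new samples and its mass is free to split.

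We show that the answer depends on the dimension. On the line, the Gaussian kernel obeys a maximum principle: if all generated mass sits at local minima of the guidance potential, then that potential is nonpositive everywhere. This rules out wrong limits. In every higher dimension the principle fails, and part of the reference can hold more than its share of generated mass in place. In suitable dimensions, an $\mathcal O(1/d)$ fraction of the reference holds all of it. Sharing information between prompts, which is the purpose of the tensor-product kernel, can cause the same failure for scalar outputs.

The traps can be avoided without making the objective convex. At the start of sampling, the generated and reference latents are both pure noise, so their disagreement is zero. We show that clipped feedback at every noise level keeps it small until the end.

In summary, this work (i) proves a maximum principle that excludes wrong limits for one prompt and scalar outputs, (ii) constructs traps in every higher dimension and for two interacting prompts, (iii) shows that these traps retain the guided sampler, and (iv) proves global convergence of noise-matched guidance in the two settings of Section 5.

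## 2 Related Works

**Kernel guidance for diffusion models.** The closest work is PromptSplit guidance [1], which is supported by experiments, and MMD Guidance [2], which guides a batch with a product kernel and proves concentration of the empirical gradient. We are not aware of a convergence theorem or a counterexample for either rule. Kernel herding [3] is also history-dependent, but it optimizes the potential globally at each step.

**Gradient flows of the maximum mean discrepancy (MMD).** Arbel et al. [4] identify non-optimal stationary points as an obstacle, and prove convergence of a noise-injected flow under a condition on its trajectory. Global results are known for the Coulomb kernel [5], and local results for smoother Sobolev kernels [6]. Our Proposition 1 and Theorem 2 determine the dimensions in which the Gaussian MMD has stationary points that remain stable when mass may split.

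**Following a noising path.** Galashov et al. [7] use learned noise-dependent kernels, and Lempereur et al. [8] steer finitely many moments along a stochastic interpolant. We use a fixed kernel to correct a given base sampler. Our proof borrows saturated feedback from sliding-mode control [9] and a coupling from sequential propagation of chaos [10].

**Other tools.** The even-order Pfaffian in Appendix A.1 appears in the work of Tribe and Zaboronski on the real Ginibre ensemble [11]. We expand it by minor summation [12]. The high-dimensional traps use bent functions [13], and the retention argument is a local form of Blackwell's approachability argument [14].

## 3 Preliminaries

### 3.1 Covariance Differences and Witness Functions

Let $k_T$ and $k_X$ be normalized prompt and output kernels, with $k_X$ shift-invariant, and let $\phi(t,x)$ be their tensor-product feature. The pairs $(t_i,y_i)$ are drawn independently from a reference $q$, and $x_i$ is the output generated for $t_i$. The PromptSplit operator is
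$$\widehat\Lambda_n=\frac1n\sum_{i\le n}\Big[\phi(t_i,x_i)\phi(t_i,x_i)^\top-\phi(t_i,y_i)\phi(t_i,y_i)^\top\Big].$$

Write the squared kernel as $K((t,x),(t',x'))=K_T(t,t')\,\kappa(x-x')$, where $K_T=k_T^2$ and $\kappa=k_X^2$. Let $\mathcal H$ be its reproducing kernel Hilbert space. Put $\psi(z)=K(z,\cdot)$ and $K\mu=\int\psi\,d\mu$, so that $\langle f,K\mu\rangle=\int f\,d\mu$. The *witness* is
$$w_n=\frac1n\sum_{i\le n}\big[\psi(t_i,x_i)-\psi(t_i,y_i)\big],\qquad \|w_n\|=\|\widehat\Lambda_n\|_F .$$

All derivatives are taken in the output variable. We have $\|f\|_\infty\le\|f\|$. For every kernel used here, $\|f\|$ also bounds the first two derivatives of $f$ up to a constant. Unless stated otherwise, $\kappa(u)=e^{-|u|^2/2\sigma^2}$ on $\mathbb R^d$.

### 3.2 PromptSplit Guidance

We omit the diversity term of [1], which changes the target. For $n\ge2$, the gradient of $\|\widehat\Lambda_n\|_F^2$ in $x_n$ is a positive multiple of $\nabla v_n(t_n,x_n)$, where
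$$v_n=w_{n-1}-\psi(t_n,y_n)/(n-1).$$

A guided sampler draws $z_0$ from a fixed law and, for $j=1,\dots,J$, sets
$$\tilde z_j=m_j(t_n,z_{j-1})+\xi_j,\qquad z_j=\mathrm{Flow}_n\big(\tilde z_j;\ \gamma_n\eta_j\zeta_j\big).\tag{1}$$
It returns $x_n=z_J$. The maps $m_j$ are measurable and locally bounded, and the noises $\xi_j$ have bounded densities. The map $\mathrm{Flow}_n(\cdot\,;T)$ follows $\dot z=-\nabla v_n(t_n,z)$ for time $T$. The number $\gamma_n$ is the gain, and $\eta_j\ge0$ is a schedule with $\eta_J>0$. The factors $\zeta_j$ are uniform on $[1,2]$. All random inputs are fresh and independent.

This idealizes [1] in two ways. The Euler step is integrated exactly, so that large gains make sense, and its duration is jittered.

## 4 Method

### 4.1 Scalar Outputs via a Maximum Principle

**Proposition 1.** *Let $d=1$. Let $p,q$ be finite nonnegative measures, with $q$ compactly supported, and put $w=\kappa*(p-q)$. If $w'=0$ and $w''\ge0$ on the support of $p$, then $w\le0$ on $\mathbb R$. If in addition $p$ and $q$ have equal mass, then $p=q$.*

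*Proof.* See Appendix A.1.

**Theorem 1.** *Consider one prompt, $d=1$, a compactly supported reference, and any sampler (1) with $\gamma_n\to\infty$. Almost surely, if $\widehat\Lambda_n$ converges in Frobenius norm, then its limit is zero.*

*Proof.* See Appendix A.2.

The theorem holds for every bandwidth and every separation between modes. It excludes wrong limits, including those caused by mass escaping to infinity. It does not assert that a limit exists.

### 4.2 Traps for Vector Outputs and Interacting Prompts

**Definition 1.** A *trap* is a pair $(p^*,q)$ of probability measures with the same prompt marginal such that $p^*$ is finitely supported and $w^*=K(p^*-q)$ has zero gradient and positive definite Hessian at every atom of $p^*$.

A trap has $w^*\neq0$. The identity
$$\|K(p-q)\|^2=\|w^*\|^2+2\int w^*\,d(p-p^*)+\|K(p-p^*)\|^2\tag{2}$$
shows that $p^*$ is a strict local minimum under all small displacements of outputs, including those that split atoms. Conversely, any local minimum in this sense satisfies $\nabla w=0$ and $\nabla^2w\succeq0$ on its support. Proposition 1 therefore excludes spurious local minima on the line.

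**Theorem 2.** *Fix any bandwidth, and consider one of the following cases.*

*(a) There is one prompt, $d\ge2$, and $c>0$ is a suitable constant depending only on $d$.*

*(b) There are two prompts with a suitable similarity $K_T(t,t')\in(0,1)$, $d=1$, and $c>0$ is a suitable absolute constant.*

*(c) There is one prompt, $d=4^k-1\ge15$, and $c$ is any positive number below $1-\frac2{d-1}$.*

*For every $R$ there is a trap $(p^*,q)$ in which $q$ is compactly supported and gives mass at least $c$ to outputs at distance at least $R$ from every atom of $p^*$.*

*Proof.* See Appendix A.3.

**Theorem 3.** *For every trap $(p^*,q)$ and $\delta>0$, there are $\epsilon>0$ and $n_0$ with the following property. Suppose a base output $\tilde x$ can be coupled with $(t,x^*)\sim p^*$, for the same prompt, so that $|\tilde x-x^*|\le\epsilon$ with probability at least $1-\epsilon$. Leave the first $n_0$ outputs unguided. Obtain each later $x_n$ by moving a fresh base output along any continuous path on which $v_n(t_n,\cdot)$ does not increase. Then, with probability at least $1-\delta$:*

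*(i) $\|w_n-w^*\|\le\delta$ for all $n\ge n_0$, and in the long run at least a $1-\delta$ fraction of the outputs lie within distance $\delta$ of atoms of $p^*$.*

*(ii) If $|\tilde x-x^*|\le\epsilon$ always, and the paths are gradient flows whose durations tend to infinity uniformly, then $w_n\to w^*\ne0$.*

*Proof.* See Appendix A.4.

Part (i) covers last-step guidance with any gain sequence, implemented by gradient flow or by any number of sufficiently small Euler steps. Part (ii) applies to a sampler (1) with $J=1$. Thus Theorem 1 fails in every dimension $d\ge2$, and also for two interacting prompts.

The next section uses periodized Gaussian kernels and Matérn kernels, the latter defined by $\widehat\kappa(\omega)\propto(1+\sigma^2|\omega|^2/2\nu)^{-\nu}$. Changing to these kernels does not by itself remove the traps.

**Proposition 2.** *After an arbitrarily small displacement of its atoms, each trap of Theorem 2 remains a trap for the periodized Gaussian with a sufficiently large period, and for the Matérn kernel with sufficiently large $\nu$.*

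*Proof.* See Appendix A.5.

## 5 Noise-Matched Guidance for Text-Guided Diffusion Models

Let $\tau\in[0,1]$ run from noise to data. The base sampler is
$$dZ=b_\tau(t,Z)\,d\tau+\sqrt2\,dB,$$
where $b$ is measurable and uniformly Lipschitz in the output. Each reference output $y_i$ is noised into a path $Y_i(\tau)$. The starting point $Y_i(0)$ has the sampler's prior law, and $Y_i(1)$ is $y_i$ with a small amount of noise. Write $q_\tau(\cdot\mid t)$ for the density of $Y(\tau)$ given the prompt, and $\mathrm{clip}_U$ for projection onto the ball of radius $U$.

> **Algorithm 1: Noise-Matched PromptSplit Guidance**
>
> Set $w_{0,\tau}=0$. For $n=1,2,\dots$:
>
> 1. Draw $Z_n(0)$ from the prior and solve
> $$d Z_n=\big[b_\tau(t_n,Z_n)-\mathrm{clip}_U\big(\gamma\nabla w_{n-1,\tau}(t_n,Z_n)\big)\big]d\tau+\sqrt2\,dB_n .$$
> 2. Return $x_n=Z_n(1)$.
> 3. Set $w_{n,\tau}=\frac1n\sum_{i\le n}[\psi(t_i,Z_i(\tau))-\psi(t_i,Y_i(\tau))]$.

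In this section $\widehat\Lambda_n$ compares $x_i$ with $Y_i(1)$, so $\|\widehat\Lambda_n\|_F=\|w_{n,1}\|$. The analysis uses a drift $b^*$ satisfying
$$\partial_\tau q_\tau=\Delta q_\tau-\operatorname{div}(q_\tau b^*_\tau).\tag{3}$$
The algorithm never evaluates $b^*$. We consider two settings.

**Setting A (torus).** Outputs lie on a flat torus of any dimension, the prior is uniform, and $b$ is bounded. The kernel $\kappa$ is smooth with positive Fourier coefficients, as the periodized Gaussian is. There are finitely many prompts, each of positive probability, and $K_T$ is a positive definite matrix. The density $q_\tau(x\mid t)$ is smooth and positive in $(\tau,x)$.

For example, one may mix the Gaussian-noised reference with the uniform law, with weights $\tau$ and $1-\tau$. Equation (3) holds with the bounded drift $b^*=\nabla u/q_\tau$, where $\Delta u=\Delta q_\tau-\partial_\tau q_\tau$. Choose $U\ge\sup|b|+2\sup|b^*|$.

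**Setting B (Euclidean).** Outputs lie in $\mathbb R^d$, reference outputs are bounded, and $\kappa$ is Matérn with integer $\nu>d/2+2$. Let $Y(\tau)=\alpha_\tau y+\beta_\tau\xi$, where $\xi$ is standard Gaussian, the schedules are smooth, $\alpha_0=0$ and $\beta>0$. Then (3) holds with
$$b^*_\tau=a_\tau x+(\dot\alpha_\tau-a_\tau\alpha_\tau)M_\tau,\qquad a=\dot\beta/\beta-\beta^{-2},\qquad M_\tau(t,x)=\mathbb E[y\mid t,\,Y(\tau)=x].$$
The base drift has the same form, with any bounded Lipschitz denoiser in place of $M_\tau$. Choose $U\ge\sup|b-b^*|$.

We assume that multiplication by each coordinate of $M_\tau$ is bounded on $\mathcal H$, uniformly in $\tau$. This is automatic for finitely many prompts with positive definite $K_T$. In that case $\mathcal H$ is a Sobolev space, and the derivatives of $M_\tau$ are bounded multiples of cumulants of bounded variables. By the Leibniz rule, the assumption also holds for any prompt distribution if $K_T$ is Matérn of integer order and $M$ has bounded derivatives of all orders in $(t,x)$.

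**Theorem 4.** *In Setting A there is $\gamma_0$ such that, for all $\gamma\ge\gamma_0$ and all $n$,*
$$\big(\mathbb E\|\widehat\Lambda_n\|_F^2\big)^{1/2}\le\frac U{\sqrt{2\gamma}}+\frac{C_\gamma}{\sqrt n}.$$
*Moreover, for every prompt $t$, the density of $x_n$ given $t_n=t$ converges uniformly to $q_1(\cdot\mid t)$ as $n\to\infty$ and then $\gamma\to\infty$.*

*In Setting B the displayed bound holds for every $\gamma>0$, with first term $CU/\sqrt\gamma$. The constant $C$ is independent of $n$ and $\gamma$, and $C_\gamma$ is independent of $n$.*

*Proof.* See Appendix A.6.

## 6 Conclusion

The Gaussian PromptSplit objective has no spurious local minimum for one prompt, scalar outputs and a compactly supported reference. Adding an output dimension or an interacting prompt creates such minima, and in high dimension they can omit almost all of the reference. Matching the reference at every noise level gives global convergence for kernel families whose objectives still have traps.

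These are worst-case and asymptotic results, and we report no experiments. The traps are specially constructed, and we do not claim that trained models typically meet them. The constants in Theorem 4 depend on the instance, and our bound on $C_\gamma$ is exponential in $\gamma$. Extending that theorem to the Gaussian kernel on all of $\mathbb R^d$ remains open.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Rescale so that $\sigma=1$. Put $A(x,y)=(y-x)\kappa(y-x)$, so that $w'(x)=\int A(x,y)\,d(p-q)(y)$. We may assume $w\not\equiv0$ and $p\ne0$.

**The support of $p$ is finite.** It is discrete, because $w'$ is analytic and not identically zero. Suppose it is unbounded above. Fix an atom $a$ to the right of the support of $q$. There is $X>a$ such that, for all $x>X$,
$$p(\{a\})\,(x-a)\kappa(x-a)>\int(x-y)\kappa(x-y)\,dq(y).$$
In $\int_{x>X}w'\,dp$, pairs of atoms that both exceed $X$ cancel by antisymmetry of $A$. The displayed inequality makes the remaining sum negative, although $w'=0$ on the support. The same argument applies on the left. Write the support as $x_1<\dots<x_m$.

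**Positive Pfaffians.** Fix $x_0\in\mathbb R$ and let $f(y)=\kappa(y-x_0)$. For points $y_1,\dots,y_n$, consider the exterior forms
$$\Omega=\sum_{i<j}A(y_i,y_j)\,e_i\wedge e_j,\qquad F=\sum_if(y_i)\,e_i .$$
Let $P_n(y)$ be the coefficient of $e_1\wedge\dots\wedge e_n$ in $\Omega^l/l!$ if $n=2l$, and in $F\wedge\Omega^l/l!$ if $n=2l+1$. This function is entire and alternating. Hence
$$P_n(y)=R_n(y)\prod_{i<j}(y_j-y_i),$$
with $R_n$ entire and symmetric. We claim that $R_n>0$ on $\mathbb R^n$.

Translating $x_0$ and all the $y_i$ together changes nothing, so assume they are positive. Set $V_k=\sum_i\kappa(y_i)y_i^ke_i$. Expanding $(y-x)e^{xy}$ and $e^{x_0y}$ gives the absolutely convergent series
$$\Omega=\sum_{k\ge0}\frac{V_k\wedge V_{k+1}}{k!},\qquad F=\kappa(x_0)\sum_{k\ge0}\frac{x_0^k}{k!}V_k .$$
In the expansion of $P_n$, terms with a repeated index vanish. Every other term can be sorted by index without changing sign, because two-forms commute with all forms and no index lies between $k$ and $k+1$. Therefore
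$$P_n(y)=\prod_i\kappa(y_i)\sum_{k_1<\dots<k_n}c_k\det\big[y_i^{k_j}\big],\qquad c_k\ge0,\quad c_{(0,\dots,n-1)}>0 .$$
Each determinant divided by $\prod_{i<j}(y_j-y_i)$ is a Schur polynomial, which has nonnegative coefficients. Thus $R_n\ge c_{(0,\dots,n-1)}\prod_i\kappa(y_i)>0$. By continuity this also holds when points coincide.

**A certificate.** For $u_1<\dots<u_{2m}$, define
$$h_u(y)=\frac{P_{2m+1}(u,y)}{P_{2m}(u)}=\frac{R_{2m+1}(u,y)}{R_{2m}(u)}\prod_j(y-u_j).$$
The last basis vector in $F\wedge\Omega^m/m!$ comes either from $F$ or from one factor $\Omega$. Separating these cases gives $h_u(y)=f(y)+\sum_jc_jA(u_j,y)$, where
$$c_j=(-1)^j\frac{P_{2m-1}(u\setminus u_j)}{P_{2m}(u)}=\frac{R_{2m-1}(u\setminus u_j)}{R_{2m}(u)\prod_{l\ne j}(u_j-u_l)} .$$

Take $u_{2i-1}=x_i$ and $u_{2i}=x_i+\epsilon$. The functions $\epsilon c_{2i}$ and $-\epsilon c_{2i-1}$ are analytic at $\epsilon=0$, where they have the same value $B_i>0$. Letting $\epsilon\to0$ yields
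$$h(y)=f(y)+\sum_i\big[a_iA(x_i,y)+B_i\,\partial_xA(x_i,y)\big]$$
for some real $a_i$. This function is a positive function times $\prod_i(y-x_i)^2$. Consequently
$$w(x_0)\le w(x_0)+\sum_i\big[a_iw'(x_i)+B_iw''(x_i)\big]=\int h\,d(p-q)=-\int h\,dq\le0 .$$

If the masses agree, then $\int w\,dx=0$, so $w\equiv0$. Since $\widehat\kappa>0$, this gives $p=q$. ∎

### A.2 Proof of Theorem 1

Let $\pi_n$ be the law of $x_n$ given the past and $y_n$. Apply the martingale strong law to a countable dense subset of $C_0(\mathbb R)$. Almost surely, $\frac1n\sum_i(\delta_{x_i}-\pi_i)\to0$ and $\frac1n\sum_i\delta_{y_i}\to q$ vaguely.

Fix such an outcome and suppose that $w_n\to w\ne0$. Then $v_n\to w$ and $v_n'\to w'$ uniformly. Let $p$ be a vague limit point of $\frac1n\sum_i\pi_i$. Its mass is at most one, and $w=\kappa*(p-q)$.

Along a gradient flow, $\int_0^\infty|v_n'|^2\,dT\le2\|v_n\|_\infty$. Averaging over $\zeta_J$ gives
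$$\int|v_n'|^2\,d\pi_n\le\frac{2\|v_n\|_\infty}{\gamma_n\eta_J}\to0 .$$
So $p$ is supported on the discrete set $\{w'=0\}$.

Suppose $w'(a)=0>w''(a)$. For small $r$ and large $n$, we have $v_n'(a-r)>0>v_n'(a+r)$, so the flow cannot enter $(a-r,a+r)$. Since $\tilde z_J$ has a uniformly bounded density, this interval has $\pi_n$-mass $\mathcal O(r)$. Hence $p(\{a\})=0$. Proposition 1 now gives $w\le0$.

We next show, by induction on $j$, that the conditional laws of $z_j$ are tight as $n$ varies. This holds for $j=0$. If it holds for $j-1$, then the laws of $\tilde z_j$ are tight and have uniformly bounded densities. The zeros of $w$ are discrete. So for each $\epsilon>0$ there is $c>0$ such that $w(\tilde z_j)\le-3c$ with probability at least $1-\epsilon$. Once $\|v_n-w\|_\infty\le c$, descent gives $w(z_j)\le-c$ on that event. The set $\{w\le-c\}$ is compact, which completes the induction.

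Thus $p$ has mass one. Proposition 1 gives $p=q$, contradicting $w\ne0$. ∎

### A.3 Proof of Theorem 2

Rescaling the outputs changes the bandwidth, so we may choose $\sigma$ freely.

Call nonnegative measures $p_\circ,q_\circ$, periodic in the output under a cubic lattice, a *periodic trap of ratio $\lambda$* if:

- the support $S$ of $p_\circ$ is finite modulo the period and meets every prompt;
- on each prompt, the mass per period of $q_\circ$ is $\lambda$ times that of $p_\circ$;
- $K(p_\circ-q_\circ)$ has zero gradient and positive definite Hessian on $S$.

We construct periodic traps with $\lambda<1$ and then cut them off.

In case (a), work on the group $\Gamma=(\mathbb R/100\pi\mathbb Z)^d$. Its characters have frequencies $\omega\in\frac1{50}\mathbb Z^d$, and we call $|\omega|^2$ the *level* of the character.

In case (b), use $\Gamma=\{\pm1\}\times\mathbb R/100\pi\mathbb Z$ and prompt similarity $\rho=\tanh(\sigma^2/16)$. Then $(1-\rho)/(1+\rho)=e^{-\sigma^2/8}$. Assign level $\omega^2$ to $e^{i\omega x}$ and level $\omega^2+\frac14$ to $te^{i\omega x}$.

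In both cases, $K$ multiplies a character of level $\ell$ by $C_\sigma e^{-\sigma^2\ell/2}$, with $C_\sigma>0$. Let $V$ be the space of real trigonometric polynomials with levels at most one.

**Lemma 1.** *In cases (a) and (b), some $f\in V$ has nondegenerate local minima on a finite set $S\subset\Gamma$ on which no nonzero nonnegative member of $V$ vanishes identically.*

*Proof.* Let $\mathcal L$ be the image of $2\pi\mathbb Z^d$ in the output torus. In case (a), with indices taken cyclically, set
$$\omega_j=\frac{e_j}{50}+\frac{e_{j+1}}5,\qquad g=\sum_j\sin(\omega_j\cdot x).$$
In case (b), set $g=t\sin(x/50)$. For small $\epsilon$, the function
$$f=\sum_j(1-\cos x_j)+\epsilon g$$
belongs to $V$. It has nondegenerate minima at $x-\epsilon\nabla g+\mathcal O(\epsilon^2)$, for $x\in\mathcal L$ and each prompt. Let $S$ be this set.

Suppose that, along a sequence $\epsilon\to0$, nonnegative functions $h_\epsilon\in V$ of mean one vanish on $S$. Such functions form a bounded set in $V$, so we may assume $h_\epsilon\to h$. Their gradients also vanish on $S$. Taylor expansion gives, on $\mathcal L$,
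$$h_\epsilon=\mathcal O(\epsilon^2),\qquad \nabla h_\epsilon=\epsilon\,\nabla^2h\,\nabla g+o(\epsilon).\tag{4}$$
In particular, $h$ and $\nabla h$ vanish on $\mathcal L$.

*Case (a).* Let $h^{[\omega]}$ be the part of $h$ with frequencies in $\omega+\mathbb Z^d$. It is a linear combination of translates of $h$ by $\mathcal L$, so it also vanishes with its gradient on $\mathcal L$.

If $0<|\omega|<\sqrt2-1$, its only possible frequencies are $\omega$ and, for each $j$, at most one of $\omega\pm e_j$. Vanishing of the value and gradient at the origin then forces $h^{[\omega]}=0$. For $\omega=0$ it forces
$$h^{[0]}=\sum_jc_j(1-\cos x_j),\qquad \sum_jc_j=1 .$$

Let $\mathcal F_j(u)$ be the average of $e^{-i\omega_j\cdot x}u(x)$ over $\mathcal L$. It is the sum of the Fourier coefficients of $u$ on $\omega_j+\mathbb Z^d$. Since $(49/50)^2+(1/5)^2>1$, every frequency of $V$ in this class has $j$th coordinate $1/50$. Hence
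$$\mathcal F_j(\partial_jh_\epsilon)=\tfrac i{50}\mathcal F_j(h_\epsilon)=\mathcal O(\epsilon^2).$$
By (4), $\mathcal F_j\big((\nabla^2h\,\nabla g)_j\big)=0$.

This expression involves only the parts $h^{[\omega_j\pm\omega_l]}$. We have $|\omega_j\pm\omega_l|<0.403<\sqrt2-1$, and this vector is zero only for $l=j$ with the minus sign. So only $h^{[0]}$ contributes, and the expression equals $c_j/100$. Every $c_j$ is therefore zero, a contradiction.

*Case (b).* Each $h(t,\cdot)$ has degree at most 50 and has 50 double zeros, so it is a multiple of $1-\cos x$. The difference between the two prompts has frequencies at most $\sqrt3/2$, so both multiples equal one.

Put $u=h_\epsilon(1,\cdot)-h_\epsilon(-1,\cdot)$, and let $\mathcal F$ average against $e^{-ix/50}$ on $\mathcal L$. Since $\sqrt3/2<49/50$, we have $\mathcal F(u')=\frac i{50}\mathcal F(u)=\mathcal O(\epsilon^2)$. But (4) gives $\mathcal F(u')=\epsilon/50+o(\epsilon)$, a contradiction. ∎

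**Lemma 2.** *For large $\sigma$, a periodic trap exists with some ratio $\lambda<1$ in cases (a) and (b), and with any ratio $\lambda>2/(d-1)$ in case (c).*

*Proof. Cases (a) and (b).* Regard measures as linear functionals on $V$, and let $\mathsf m$ be the uniform probability on $\Gamma$. The functionals given by nonnegative measures form a closed cone, dual to the cone of nonnegative members of $V$. By Lemma 1, the uniform probability $p_S$ on $S$ lies in its interior. So does $p_S-(1-\lambda)\mathsf m$ for some $\lambda<1$.

Choose a simplex in the cone with this functional in its interior. Represent its vertices by nonnegative measures and interpolate affinely. This gives a continuous choice of representing measure on the simplex.

Let $u_\sigma$ be obtained from $f$ by deleting the constant term and multiplying each coefficient of level $\ell$ by $e^{\sigma^2(\ell-1)/2}$. It is bounded uniformly in $\sigma$. Fix a small $\theta>0$ and small disjoint closed balls around the points of $S$, on which $f$ is strongly convex. For a configuration $S'$ with one point in each ball, let $q_{S'}$ be the chosen measure representing
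$$p_{S'}-(1-\lambda+\theta u_\sigma)\,\mathsf m .$$
The function $u_\sigma$ has mean zero on each prompt, so the mass ratio on each prompt is $\lambda$. Moreover,
$$K(p_{S'}-q_{S'})=\text{constant}+C_\sigma\theta e^{-\sigma^2/2}\,(f+r_{S'}).$$
The remainder has only levels $\ell>1$, with coefficients at most $(2/\theta)e^{-\sigma^2(\ell-1)/2}$ in modulus. So it tends to zero in $C^2$ as $\sigma\to\infty$, uniformly in $S'$.

For large $\sigma$, the function $f+r_{S'}$ has a unique nondegenerate interior minimum in each ball. These minima depend continuously on $S'$. Brouwer's theorem gives a configuration equal to its own set of minima, and this is a periodic trap.

*Case (c).* Index the coordinates by the nonzero $a\in\mathbb F_2^{2k}$. Identify a sign vector $s$ with the point of $\{0,\pi\}^d$ at which $\cos x_a=s_a$, and use period $2\pi$.

Let $q_\circ$ have mass $\lambda$ and be uniform on the linear characters $s_a=(-1)^{e\cdot a}$. Let $p_\circ$ have mass one and be uniform on the bent functions with $s_0=-1$. These are the functions satisfying $\sum_bs_bs_{a+b}=0$ for all $a\ne0$. One example is $s_{(a',a'')}=-(-1)^{a'\cdot a''}$.

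Call a triple $\{a,b,a+b\}$ of distinct nonzero vectors a *line*. Removing the terms $b=0$ and $b=a$ from the bent identity gives
$$\sum_{\text{lines }E\ni a}\ \prod_{b\in E}s_b=1\qquad(a\ne0).\tag{5}$$

Both measures are invariant under multiplication by linear characters. Their Fourier coefficients with $0<|\omega|^2\le3$ therefore vanish unless $\omega$ has entries $\pm1$ on a line. On a line, the coefficient of $q_\circ$ is $\lambda$.

The measure $p_\circ$ is also invariant under invertible linear maps, which act transitively on lines. Each point lies on $(d-1)/2$ lines, so by (5) its coefficient on a line is $2/(d-1)$. Up to an additive constant and a positive factor,
$$K(p_\circ-q_\circ)=-\Big(\lambda-\frac2{d-1}\Big)\sum_{\text{lines }E}\ \prod_{a\in E}\cos x_a+o(1)$$
in $C^2$ as $\sigma\to\infty$.

The exact potential is even and $2\pi$-periodic in each coordinate, so its gradient vanishes on $\{0,\pi\}^d$. By (5), its normalized Hessian at an atom of $p_\circ$ is $(\lambda-\frac2{d-1})I+o(1)$, which is positive definite. ∎

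**Lemma 3.** *A periodic trap of ratio $\lambda<1$ yields the conclusion of Theorem 2 for every $c<1-\lambda$.*

*Proof.* We use that $K_T$ is invertible and $\widehat\kappa>0$.

*A pinning density.* Choose a trigonometric polynomial $P$ with nondegenerate minima on $S$. If the period is $\Pi$, one can take on each prompt the product of $\sum_j[1-\cos(2\pi(x_j-z_j)/\Pi)]$ over its atoms $z$ in one period. Put $\varphi=C-K^{-1}P$, with $C$ so large that $\varphi\ge1$. Then $-K\varphi$ equals $P$ up to a constant on each prompt.

*Correctors.* For $z\in S$ and $j\le d$, choose a smooth compactly supported function, with zero integral on each prompt, whose gradient is $e_j$ at $z$ and zero at all other points of $S$.

This function can be approximated in the Schwartz topology by $Ku_{z,j}$, with $u_{z,j}\in C_c^\infty$ of zero integral on each prompt. To do so, approximate by a band-limited function, deconvolve, truncate smoothly, and subtract small bumps to restore the zero integrals.

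Make these choices on one period and translate them. With sufficiently good approximations, the matrix $[\partial_{j'}Ku_{z,j}(z')]$ is within $1/2$ of the identity in the $\ell^\infty$ operator norm. Each principal submatrix then has an inverse of norm at most two.

*The cutoff.* Fix a nonzero smooth $\chi$, with $0\le\chi\le1$, supported in $[-1,1]^d$. Put $\chi_L=\chi(\cdot/L)$ and
$$p_L=\chi_Lp_\circ,\qquad q_L=\chi_Lq_\circ+\theta\varphi\,\mathbf 1_{[-2L,2L]^d}+q_{\rm far}.$$
Here $q_{\rm far}$ has one distant atom per prompt, with mass chosen so that the prompt marginals agree. Its share of the total mass is at least $1-\lambda-\mathcal O(\theta)-o(1)$. This exceeds $c$ for a small fixed $\theta>0$ and large $L$. Place these atoms at distance at least $R$, and so far away that their contribution to the first two derivatives on $\operatorname{supp}p_L$ is at most $1/L$.

The cutoff is $\mathcal O(1/L)$-Lipschitz and the kernel decays rapidly. Uniformly on $\operatorname{supp}p_L$, the gradient of $K(p_L-q_L)$ is therefore $\mathcal O(1/L)$, and its Hessian is
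$$\chi_L\nabla^2K(p_\circ-q_\circ)+\theta\nabla^2P+\mathcal O(1/L).$$

Add to $q_L$ the combination of correctors, indexed by $z\in\operatorname{supp}p_L$, that cancels these gradients exactly. Its coefficients are $\mathcal O(1/L)$. It preserves the prompt marginals and changes the Hessians by $\mathcal O(1/L)$. For large $L$ it is supported in $[-2L,2L]^d$ and has density $\mathcal O(1/L)$, so $q_L$ remains nonnegative. Normalizing both measures gives the trap. ∎

Lemmas 2 and 3 prove Theorem 2.

### A.4 Proof of Theorem 3

Choose balls of radius at most $\delta$ around the atoms, on which $w^*$ is strongly convex. There is $H>0$ such that, on the boundary of each ball, $w^*$ exceeds its value at the center by at least $H$. Choose $r\le\min(\delta,H/8)$ so small that every function within $2r$ of $w^*$ in $\mathcal H$ is convex on the balls.

Take $n_0\ge1/r$. Take $\epsilon\le\delta$ smaller than the radii, and so small that $w^*$ changes by at most $H/4$ over distance $\epsilon$. Below, $C$ depends only on the kernel.

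Put $e_n=w_n-w^*$. Suppose that $n>n_0$, $\|e_{n-1}\|\le r$ and $|\tilde x-x^*|\le\epsilon$. Then $\|v_n-w^*\|_\infty\le H/4$. Along the descent path, $w^*\le w^*(x^*)+3H/4$, so the path stays in its ball. Hence $w^*(x_n)\ge w^*(x^*)$, and
$$e_{n-1}(x_n)-e_{n-1}(x^*)\le v_n(x_n)-v_n(x^*)+\frac2{n-1}\le C\Big(\epsilon+\frac1n\Big).\tag{6}$$

We have $ne_n=(n-1)e_{n-1}+\Delta_n$, where $\Delta_n=\psi(t_n,x_n)-\psi(t_n,y_n)-w^*$ has norm at most four. The coupling fails with probability at most $\epsilon$. Thus, whenever $\|e_{n-1}\|\le r$,
$$\mathbb E\big[\langle e_{n-1},\Delta_n\rangle\mid\text{past}\big]=\mathbb E\big[e_{n-1}(x_n)-e_{n-1}(x^*)\mid\text{past}\big]\le C(\epsilon+1/n).$$

Expand $\|ne_n\|^2$ and sum. Up to and including the first time at which $\|e_n\|>r$,
$$\|e_n\|^2\le\frac{n_0^2}{n^2}\|e_{n_0}\|^2+C\Big(\epsilon+\frac1n\Big)+\frac{N_n}{n^2},\tag{7}$$
where $N$ is a martingale whose $k$th increment is $\mathcal O(k)$. Azuma's inequality gives
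$$\Pr(N_n>r^2n^2/2)\le e^{-r^4n/C}.$$
The warm-up gives $\mathbb E\|e_{n_0}\|^2\le C(\epsilon^2+1/n_0)$. For small $\epsilon$ and large $n_0$, a union bound shows that no exit occurs, with probability at least $1-\delta$. On that event, every successfully coupled output stays in its ball. The strong law now gives (i).

For (ii), a gradient flow of duration $T$ that stays in a ball where $v_n$ is convex satisfies
$$v_n(x_n)-v_n(x^*)\le|\tilde x-x^*|^2/(2T).$$
The bound in (6) becomes $o(1)$, and so does the middle term of (7). Azuma's inequality also gives $N_n/n^2\to0$ almost surely. Hence $e_n\to0$ on the no-exit event. ∎

### A.5 Proof of Proposition 2

Fix the masses $p_i$ and the prompts of the atoms. Regard $\mathcal E=\|K(p-q)\|^2$ as a function of their positions. By (2), it has a nondegenerate local minimum at the trap.

As the period or $\nu$ tends to infinity, the normalized kernels converge to the Gaussian in $C^2$ on bounded sets. For Matérn kernels this follows from dominated convergence of their Fourier transforms. So the perturbed $\mathcal E$ has a critical point arbitrarily close to the original one.

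Since $\nabla_{x_i}\mathcal E=2p_i\nabla K(p-q)(x_i)$, the perturbed witness has zero gradient at the perturbed atoms. Its Hessians remain positive definite by continuity. ∎

### A.6 Proof of Theorem 4

**Reduction to a limiting sampler.** The maps $\psi$ and $\nabla\psi$ are bounded and Lipschitz in the output, with values in $\mathcal H$. Clipping is 1-Lipschitz, and all witnesses have norm at most two. The guided drift is therefore Lipschitz in the output and in the witness, with a constant $L=\mathcal O(1+\gamma)$.

Picard iteration gives a unique process $\bar Z$ guided by its own population witness
$$\bar w_\tau=\mathbb E\,\psi(t,\bar Z(\tau))-\mathbb E\,\psi(t,Y(\tau)).$$
Couple $Z_n$ to a copy $\bar Z_n$ with the same prompt, starting point and Brownian motion. Let $D_n(\tau)$ and $E_n(\tau)$ be the $L^2$ norms of $Z_n(\tau)-\bar Z_n(\tau)$ and $w_{n,\tau}-\bar w_\tau$. Independence of the copies gives
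$$E_n\le\frac Cn\sum_{i\le n}D_i+\frac2{\sqrt n},\qquad D_n(\tau)\le L\int_0^\tau(D_n+E_{n-1}),\qquad E_0\le2 .$$

Take $A=L(4+3C)$. For $n\ge2$ we have $\frac1{n-1}\sum_{i<n}i^{-1/2}\le2(n-1)^{-1/2}\le3n^{-1/2}$. Induction on $n$ then gives $\sup_\tau e^{-A\tau}D_n(\tau)\le n^{-1/2}$. Thus $D_n(1)$ and $E_n(1)$ are at most $C_\gamma/\sqrt n$, and it remains to bound $\bar w_1$.

**An energy inequality.** Write $w=\bar w_\tau$. Let $p$ and $q$ be the joint laws of $(t,\bar Z(\tau))$ and $(t,Y(\tau))$, and put $\mu=p-q$. We have $\bar w_0=0$. Itô's formula and (3) show that $\tau\mapsto\bar w_\tau$ is Lipschitz in $\mathcal H$ and that, almost everywhere,
$$\frac12\frac d{d\tau}\|w\|^2=\int\Delta w\,d\mu+\int\nabla w\cdot\big(b-\mathrm{clip}_U(\gamma\nabla w)\big)\,dp-\int\nabla w\cdot b^*\,dq .\tag{8}$$
The Fourier representation of $\kappa$ gives
$$\int\Delta w\,d\mu=-\sum_j\|\partial_jw\|^2=:-\|\nabla w\|^2 .$$
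Pointwise, we also have
$$\nabla w\cdot\mathrm{clip}_U(\gamma\nabla w)=\min\big(\gamma|\nabla w|^2,\,U|\nabla w|\big)\ge U|\nabla w|-\frac{U^2}{4\gamma}.\tag{9}$$

**Setting A.** The total drift is bounded by $\sup|b|+U$, independently of $\gamma$. We use the standard heat-semigroup estimates
$$\|e^{s\Delta}\operatorname{div}F\|_\infty\le Cs^{-1/2}\|F\|_\infty,\qquad \|e^{s\Delta}\operatorname{div}F\|_{C^{1/2}}\le Cs^{-3/4}\|F\|_\infty .$$
Insert them in Duhamel's formula for the conditional densities. The first, with Grönwall's inequality, bounds their supremum. The second then bounds their $C^{1/2}$ norm, uniformly in $\tau$ and $\gamma$.

These densities and the $q_\tau$ therefore lie in one convex set $\mathcal C$ that is compact in the uniform norm. The map $K$ is continuous and injective on $\mathcal C$, so its inverse is uniformly continuous. Since $q_\tau$ is bounded below, there is $\epsilon_0>0$, independent of $\gamma$, such that $\|\bar w_\tau\|\le\epsilon_0$ implies $q\le2p$ everywhere.

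As long as $\|\bar w_\tau\|\le\epsilon_0$, equations (8) and (9) give
$$\frac12\frac d{d\tau}\|w\|^2\le\int|\nabla w|\,\big(|b|+2|b^*|-U\big)\,dp+\frac{U^2}{4\gamma}\le\frac{U^2}{4\gamma}.$$
If $U^2/(2\gamma)<\epsilon_0^2$, the norm never reaches $\epsilon_0$. Hence $\|\bar w_1\|\le U/\sqrt{2\gamma}$.

Given the history, the conditional densities of $Z_n(1)$ also lie in $\mathcal C$. By convexity, so do their averages over the history. The embedding of this averaged law is within $\|\bar w_1\|+CD_n(1)$ of that of $q_1$. Uniform continuity of the inverse gives the stated convergence of densities.

**Setting B.** Since $U\ge\sup|b-b^*|$, equations (8) and (9) give
$$\frac12\frac d{d\tau}\|w\|^2\le-\|\nabla w\|^2+\int b^*\cdot\nabla w\,d\mu+\frac{U^2}{4\gamma}.$$
For the linear part of $b^*$, symmetrization yields
$$\int x\cdot\nabla w\,d\mu=\frac12\iint K_T(t,t')\,(x-x')\cdot\nabla\kappa(x-x')\,d\mu\,d\mu .$$
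The Fourier transform of $u\cdot\nabla\kappa(u)$ is $-d\,\widehat\kappa-\omega\cdot\nabla\widehat\kappa$, whose modulus is at most $(d+2\nu)\widehat\kappa$. This term is therefore at most $C\|w\|^2$ in modulus.

For the remaining part, the multiplier assumption gives
$$\Big|\int M_\tau\cdot\nabla w\,d\mu\Big|=\Big|\sum_j\langle M_{\tau,j}\,\partial_jw,\,w\rangle\Big|\le C\|\nabla w\|\,\|w\| .$$
Young's inequality absorbs $\|\nabla w\|$ into the negative term, leaving
$$\frac d{d\tau}\|w\|^2\le C\|w\|^2+\frac{U^2}{2\gamma}.$$
Grönwall's inequality gives $\|\bar w_1\|\le CU/\sqrt\gamma$. ∎
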